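# Sparse Input Selection for Singular Systems With a Guaranteed Distance to Uncontrollability via One Extra Input

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper studies how many inputs, and how many nonzero entries in an input matrix of norm at most one, keep a linear singular system with $n$ states at distance $\delta\le1$ from uncontrollability. Let $l_\delta$ be the largest number of singular values below $\delta$ that the normalized system pencil has at a point of the Riemann sphere. Firstly, $l_\delta$ inputs are necessary, and we prove that $l_\delta+1$ random real inputs reach distance $\delta/n^{O(1)}$ with high probability. With $l_\delta$ inputs, the best distance can be exponentially small even when $\delta$ has order $1/n$. Secondly, a randomized polynomial-time two-step algorithm is given. If some design with $l$ inputs and $k$ nonzero entries reaches distance $\delta$, the algorithm finds one with $l+1$ inputs, $O(kl\log^2n)$ nonzero entries and distance $\delta^2/n^{O(1)}$. For fixed $l$, it uses $O(k\log n)$ entries. Thirdly, unless NP has randomized quasi-polynomial-time algorithms, no polynomial-time method with a polylogarithmic sparsity ratio can lower the exponent 2, or guarantee any fixed power of $\delta/n$ without the extra input.

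**INDEX TERMS** Distance to uncontrollability, descriptor systems, input selection, computational complexity, random matrices.

## I. INTRODUCTION

Input selection asks how little actuation is enough to control a system

$$E\dot x(t)=Ax(t)+Bu(t),\tag{1}$$

where $E$ may be singular. When controllability is a rank condition, the minimal number of inputs is the largest geometric multiplicity $l_{\max}$ of a finite or infinite eigenvalue. Zhang and Zhang [1] proved this for regular singular systems. They also gave an $O(l_{\max}\log n)$-approximation for the sparsest $B$ with a prescribed number of columns.

These answers are discontinuous in the data. An arbitrarily small change of $(E,A)$ makes one input with one nonzero entry sufficient, although the resulting system may be barely controllable. For data of finite accuracy, one needs a design that stays controllable under every perturbation smaller than a given $\delta$. This paper treats the number of inputs and the sparsity under that requirement.

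Two obstacles arise. First, the exact theory checks finitely many eigenspaces, whereas approximate eigenvectors can exist throughout large regions of the complex plane. Second, the nonzero values of $B$ matter, so a pattern of full generic rank is no longer enough.

*Related Work:* Olshevsky [2] showed that the best polynomial-time approximation ratio for minimal controllability has logarithmic order, unless P = NP. Zhang and Zhou [3] treated repeated eigenvalues with a fixed number of inputs. The algorithms of [1] and [3] first select the actuated states and then connect them to inputs, and we keep this architecture. See [4] for a recent survey.

Robustness to actuator failures is studied in [5], [6], and input selection for stabilization under uncertainty in [7]. Gramian criteria are used for actuator placement in [8] and for comparing input ranks in [9]. The distance to uncontrollability goes back to Paige [10] and Eising [11], and to Byers [12] for descriptor systems. Work on it mainly concerns its computation for a given $B$; see [13]. We know of no earlier result that determines, for general systems, the number of inputs needed for a prescribed distance to within an additive constant and a polynomial loss in distance.

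*Main Contributions:* Firstly, the multiplicity formula is shown to survive perturbations at the cost of one input and a polynomial factor in the distance (Theorem 3). The input matrix can be drawn without looking at the system, and no normality, regularity or eigenvalue separation is assumed. A weighted chain shows that the extra input can improve the best distance exponentially (Proposition 1). Secondly, a two-step algorithm approximates the sparsest design, using one extra input and reaching distance $\delta^2/n^{O(1)}$ (Theorem 4). Thirdly, under the complexity assumption in the abstract, both the extra input and the square are unavoidable for polylogarithmic ratios (Theorems 1 and 2). For fixed $l$ and normalized discrete-time systems, our designs also have closed-loop gain polynomial in $n$ and in the gain of the comparison design (Corollary 1).

Sections II and III state the problems and collect tools. Section IV proves the hardness results. Sections V and VI treat the number of inputs and the sparsity. Section VII contains the example and the application, and Section VIII concludes.

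*Notations:* $|\cdot|$ is the Euclidean norm or the cardinality, $\|\cdot\|$ is the spectral norm, and $\|\cdot\|_0$ counts nonzero entries. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. For $S\subseteq[n]=\{1,\dots,n\}$, $I_S$ consists of the columns of $I$ indexed by $S$, and $y_S=yI_S$ for a row vector $y$. We write $\hat{\mathbb C}=\mathbb C\cup\{\infty\}$, use natural logarithms and assume $n\ge2$. The symbols $C,C_0,C_1,\dots$ denote absolute constants, and $C$ may change between occurrences.

## II. PROBLEM FORMULATION

For $E,A\in\mathbb R^{n\times n}$, define the normalized pencil

$$M(s)=\frac{sE-A}{\sqrt{1+|s|^2}},\qquad M(\infty)=E.$$

For each row vector $y$, the norm $|yM(s)|$ is continuous on $\hat{\mathbb C}$. Let $\Omega$ be one of the sets $\hat{\mathbb C}$, $\{\operatorname{Re}s\ge0\}\cup\{\infty\}$ and $\{|s|\ge1\}\cup\{\infty\}$.

**Definition 1 (Distance to Uncontrollability):** For an input matrix $B$, let

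$$\rho(B)=\min_{s\in\Omega}\sigma_n([M(s),B])=\min_{s\in\Omega,\ y\in\mathbb C^n,\ |y|=1}\big(|yM(s)|^2+|yB|^2\big)^{1/2}.$$

For $\Omega=\hat{\mathbb C}$, a regular system (1) is completely controllable exactly when $\rho(B)>0$. Moreover, $\rho(B)$ is the least norm of a complex perturbation of $[E,A,B]$ that destroys the rank conditions for complete controllability. It is therefore also a lower bound for real perturbations. The other two choices of $\Omega$ give stabilizability margins.

Throughout, $0<\delta\le1$.

**Problem 1:** Minimize the number of columns of a real matrix $B$ subject to $\|B\|\le1$ and $\rho(B)\ge\delta$.

**Problem 2:** Given $l$, minimize $\|B\|_0$ over $B\in\mathbb R^{n\times l}$ subject to $\|B\|\le1$ and $\rho(B)\ge\delta$. Denote the minimum by $\operatorname{Opt}(l,\delta)$.

For a fixed regular system, $\Omega=\hat{\mathbb C}$ and sufficiently small $\delta$, these problems have the same optimal values as their exact counterparts in [1]. Define

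$$l_\delta=\max_{s\in\Omega}\big|\{i:\sigma_i(M(s))<\delta\}\big|,\qquad k_\delta=\min\{|S|:\rho(I_S)\ge\delta\}.$$

**Lemma 1:** If $\|B\|\le1$ and $\rho(B)\ge\delta$, then $B$ has at least $l_\delta$ columns and at least $k_\delta$ nonzero rows.

*Proof:* For some $s\in\Omega$, we have $|yM(s)|<\delta|y|$ for all nonzero $y$ in a subspace of dimension $l_\delta$. The map $y\mapsto yB$ must be injective there. If $S$ indexes the nonzero rows of $B$, then $|yB|\le|y_S|$, so $\rho(I_S)\ge\delta$. ■

## III. PRELIMINARIES

### A. RATIONAL FAMILIES OF SUBSPACES

A *family* of rank $d$ in $\mathbb C^q$ is a $d$-dimensional subspace $\mathcal K$ of the space $\mathbb C(s)^q$ of rational row vectors. The maximal minors of a basis can be rescaled by a common factor to coprime polynomials. They form the Plücker vector of $\mathcal K$, and their largest degree is the *degree* of $\mathcal K$. This is also the least sum of row degrees of a polynomial basis, and a basis attaining it has full rank at every finite $s$ [14].

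After homogenization, the Plücker vector vanishes nowhere. It therefore defines a $d$-dimensional *fiber* $\mathcal K(s)\subseteq\mathbb C^q$ that varies continuously with $s\in\hat{\mathbb C}$. Put $V(\mathcal K)=\bigcup_s\mathcal K(s)$. An inclusion between fibers that holds for all but finitely many $s$ holds for all $s$, by continuity.

We use the following facts.

- Projecting onto a set of coordinates, or adjoining constant vectors, does not increase the degree. This follows from the description by polynomial bases.
- For a constant column $g$, passing to $\{u\in\mathcal K:ug=0\}$ does not increase the degree. Either the family is unchanged, or its Plücker vector is contracted with $g$.
- If an $n\times(n-r)$ pencil has full column rank at some point, its left kernel is a family of rank $r$ and degree at most $n$. Up to signs and a common factor, its Plücker coordinates are the maximal minors of the pencil.

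**Lemma 2:** Let $P(s)$ be the orthogonal projector onto the fiber of a family of degree at most $n$. For $0<\eta\le1$, every subset of $\{P(s):s\in\hat{\mathbb C}\}$ contains an $\eta$-net of itself, in the spectral norm, with at most $Cn/\eta^2$ elements.

*Proof:* See the appendix. ■

### B. COMPLEX ZEROS NEAR A RANDOM REAL POINT

The next lemma is a form of Kane's strong anticoncentration principle [15].

**Lemma 3:** Let $f$ be a nonzero complex polynomial of degree at most $D\ge1$ in $N$ variables. Let $x\in\mathbb R^N$ have independent coordinates with densities at most one. With probability at least $1-\varepsilon$, $f$ has no complex zero within distance $\varepsilon/(8N^{3/2}D^3)$ of $x$.

*Proof:* See the appendix. ■

### C. SIGN PATTERNS

A list of $m$ real polynomials of degree at most $D$ in $N$ variables has at most $(CmD)^N$ sign patterns, with zero allowed as a sign [16], [17]. For fixed $N$ and rational coefficients, a real algebraic point realizing each pattern can be computed in time polynomial in $m$, $D$ and the coefficient length [17].

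## IV. COMPLEXITY ANALYSIS

This section identifies two relaxations that an efficient algorithm for Problem 2 must make. Let $\Omega=\hat{\mathbb C}$, and fix $0<\varepsilon<1$ and $p\ge1$. A *sparse approximation algorithm* is a randomized polynomial-time algorithm that, on every feasible rational instance, returns with probability at least $2/3$ a real $B$ satisfying

$$\|B\|\le1,\qquad\|B\|_0\le2^{\log^{1-\varepsilon}n}\operatorname{Opt}(l,\delta).$$

All data, including $\delta$, are written in binary. Both theorems assume that NP has no randomized quasi-polynomial-time algorithms.

**Theorem 1:** No sparse approximation algorithm can also guarantee that $B$ has $l$ columns and $\rho(B)\ge(\delta/n)^p$. This holds even for $E=I$ and $l=1$.

**Theorem 2:** No sparse approximation algorithm can also guarantee $\rho(B)\ge\delta^{2-\varepsilon}/n^p$, however many columns it uses. This holds even for regular pencils and $l=2$.

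As in the work on minimal reachability [18], the hardness comes from sparse solutions of linear equations. Amaldi and Kann [19] proved that the sparsest solution of a solvable integer system in $q$ variables is NP-hard to approximate within $2^{\log^{1-\varepsilon}q}$, for every $\varepsilon>0$, under quasi-polynomial-time reductions.

Homogenize such a system, with nonzero right-hand side, as

$$Lb=0,\qquad cb\ne0,\qquad b\in\mathbb R^q,$$

where the row $c$ selects the last coordinate and $L$ has at most $q$ rows $L_i$. Call $T\subseteq[q]$ *solving* if it contains the support of a solution. Let $\kappa$ be the least size of a solving set, which is one more than the original optimum.

The constructions use a small parameter $\eta$. The symbols $\lesssim$ and $\gtrsim$ hide factors of the form $2^{\operatorname{poly}(\text{input length})}$ that do not depend on $\eta$. We can thus choose $\eta$, with polynomially many bits, so that any fixed positive power of it outweighs these factors. Linear duality and Cramer's rule give two facts:

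- **(S1)** Some unit solution $b$ has $\kappa$ nonzero entries and $|cb|\gtrsim1$.
- **(S2)** If $T$ is not solving, there is a row $z$ with $|z|\lesssim1$ such that $zL$ agrees with $c$ on $T$.

Let $J$ be a Jordan block acting on rows by $(xJ)_j=\lambda x_j+x_{j+1}$, with indices starting at zero and with polynomially bounded order and eigenvalue. Then

$$|x|\lesssim|x_0|+\frac{|x(sI-J)|}{\sqrt{1+|s|^2}},\tag{2}$$

and the term $|x_0|$ can be dropped when $|s-\lambda|\ge1/2$. This follows by backward substitution in that case and forward substitution otherwise.

Each reduction has $n=O(q^2)$ and $\operatorname{Opt}(l,\delta)\le\kappa+1$. We show that if $\|B\|_0\le q$ and $B$ meets the stated guarantee, its nonzero rows among the first $q$ form a solving set. If $\|B\|_0>q$, we use the solving set $[q]$. Either way we obtain a solving set of size at most $\|B\|_0$, contradicting [19] with $\varepsilon/2$ in place of $\varepsilon$.

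*Proof of Theorem 1:* Put $m=\lceil p\rceil+1$. Take $q$ main coordinates and one driver coordinate. For each row $L_i$, add $q+1$ blocks of $m$ private coordinates. Define a matrix $W$ by the following rows, where $e$ denotes a coordinate row and $c,L_i$ are padded with zeros:

- $e_j+2e_{\rm dr}$ for the main coordinate $j$, and $e_{\rm dr}$ for the driver;
- $e_{v_0}+\eta c,\ e_{v_1}+L_i,\ e_{v_2},\dots,e_{v_{m-1}}$ for each block $(v_0,\dots,v_{m-1})$ belonging to $L_i$.

After reordering, $W$ is triangular with unit diagonal, so $\|W\|,\|W^{-1}\|\lesssim1$. Let $J$ have scalar blocks on the main and driver coordinates and a Jordan block on each private block, with distinct eigenvalues $1,2,\dots$. Set $E=I$ and $A=W^{-1}JW$. For $y=xW$,

$$y(sI-A)=x(sI-J)W,\qquad yB=xWB.$$

Take $B=\operatorname{col}\{b,1,0\}/\sqrt2$ with $b$ from (S1). In every block of $WB$, the first entry has modulus $\gtrsim\eta$ and the other entries vanish. Suppose $|yM(s)|,|yB|\le t$. By (2), all blocks of $x$ except at most one have norm $\lesssim t$. The bound on $yB$ makes the first entry of the remaining block $\lesssim t/\eta$. Then (2) gives $|y|\lesssim t/\eta$. Hence $\operatorname{Opt}(1,\delta)\le\kappa+1$ for a computable $\delta\gtrsim\eta$.

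Conversely, let $B$ be a column with at most $q$ nonzero entries, and suppose that the support of its main part $b$ is not solving. By (S2), $|cb|\lesssim|L_ib|$ for some $i$. Thus $\eta cb+\zeta L_ib=0$ for some $|\zeta|\lesssim\eta$. The column $B$ vanishes on one of the blocks belonging to $L_i$. Let $\lambda$ be the eigenvalue of this block, and let $x$ equal $(1,\zeta,\dots,\zeta^{m-1})$ on it and zero elsewhere. Then

$$xWB=0,\qquad|x((\lambda+\zeta)I-J)|=|\zeta|^m.$$

So $\rho(B)\lesssim\eta^m$, which violates the guarantee for small $\eta$. ■

*Proof of Theorem 2:* Write $y=(y',y_0,y'')$, with $q$ main coordinates, one driver coordinate and $q+1$ private coordinates. Let $\Pi$ be the orthogonal projector onto the row space of $L$. Put

$$\tau=\sum_iy''_i,\qquad x=(y'-\eta\tau c)(I-\Pi+\eta\Pi).$$

Define the pencil by

$$y(sE-A)=\big((y_0,x)(sI-J),\ y''(sI-\operatorname{diag}(1,\dots,q+1))\big),$$

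where $J$ is a nilpotent Jordan block. It is regular because $y\mapsto(y_0,x,y'')$ is invertible.

Let the two columns of $B$ be $b$ from (S1), placed on the main coordinates, and the driver unit vector. Suppose $|yM(s)|,|yB|\le t$. By (2), $|x|\lesssim t$. Since $\Pi b=0$, we have $\eta\tau\,cb=y'b-xb$, so $|\tau|\lesssim t/\eta$. All entries of $y''$ except at most one are $\lesssim t$. It follows that $|y''|\lesssim t/\eta$, and then $|y'|\lesssim t/\eta$. Hence $\operatorname{Opt}(2,\delta)\le\kappa+1$ for a computable $\delta\gtrsim\eta$.

Conversely, suppose that $\|B\|_0\le q$ and that the nonzero main rows of $B$ do not form a solving set. Some private row $i$ of $B$ is zero. With $z$ from (S2), take $y=(\eta(c-zL),0,e_i)$. Then $|y|\ge1$, $yB=0$ and $x=-\eta^2zL$. Evaluating at $s=i$ gives $\rho(B)\lesssim\eta^2$, which violates the guarantee for small $\eta$. ■

## V. ONE EXTRA INPUT AND AN APPROXIMATE SOLUTION TO PROBLEM 1

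**Theorem 3:** Let $1\le l<n$ and $l\ge l_\delta$. Let $B\in\mathbb R^{n\times(l+1)}$ have independent entries, uniform on $[-1/n,1/n]$. Then $\|B\|\le1$, and with probability at least $1-1/(50n)$,

$$\rho(B)\ge\delta/n^C.$$

Consequently, the optimal value $l^*(\delta)$ of Problem 1 satisfies

$$l^*(\delta)\ge l_\delta,\qquad l^*(\delta/n^C)\le l_\delta+1.$$

The extra input has an algebraic precedent. By Forster's theorem [20], a finitely generated module over a one-dimensional Noetherian ring has $l+1$ generators if it has $l$ generators locally. An exact spectrum is finite, so this dimension term does not appear there. Approximate eigenvectors behave as a one-parameter family.

Two lemmas make this quantitative. The first replaces all approximate left eigenvectors by two rational families, with constants independent of $\|E\|$ and $\|A\|$. It is stated for rectangular pencils for later use.

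**Lemma 4:** Let $M$ be a normalized pencil with $n$ rows and between $n$ and $3n$ columns. Suppose $1\le r<n$ and $\sigma_{n-r}(M(s))\ge a>0$ on $\Omega$. Then there are families $\mathcal K_1,\mathcal K_2$ in $\mathbb C^n$, of rank $r$ and degree at most $n$, such that

$$\operatorname{dist}\big(y,V(\mathcal K_1)\cup V(\mathcal K_2)\big)\le n^{C_1}|yM(s)|/a\tag{3}$$

for all $y\in\mathbb C^n$ and $s\in\Omega$.

*Proof:* Scale so that $a=1$, and let $O=\{s\in\mathbb C:\sigma_{n-r}(M(s))>1/2\}$. Define

$$N(s)=M(s)^*\big(I+M(s)M(s)^*\big)^{-1}M(s).$$

On a right singular vector of $M(s)$ with singular value $\sigma$, this matrix acts as $\sigma^2/(1+\sigma^2)$. Thus $|N(s)x|\le|M(s)x|$ for every column $x$. For $s\in O$, it has at least $n-r$ eigenvalues exceeding $1/5$.

The matrix $N(s)$ is also the last diagonal block of the orthogonal projector onto the row space of $[I,sI,sE-A]$. These row spaces form a family of degree at most $n$. By Lemma 2, $\{N(s):s\in O\}$ contains an $\eta$-net with at most $Cn/\eta^2$ elements.

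Let $Y_1,Y_2$ be independent standard complex Gaussian matrices with $n-r$ columns, sized so that $MY_i$ is defined. Fix $s\in O$. Projecting onto the leading $n-r$ eigenvectors of $N(s)$ gives $\sigma_{\min}(N(s)Y_i)\ge\sigma_{\min}(Z)/5$, where $Z$ is a square complex Gaussian matrix. If $\sigma_{\min}(Z)\le t$, some column of $Z$ is within $\sqrt n\,t$ of the span of the others. This has probability at most $n^2t^2$.

The probability that some net point has $\sigma_{\min}(NY_i)\le8n\eta$ for both $i$ is therefore at most

$$\frac{Cn}{\eta^2}\big(n^2(40n\eta)^2\big)^2.$$

For $\eta=n^{-C_1}$ with $C_1$ large, this is below $1/2$. By Markov's inequality for the squared Frobenius norm, $\|Y_1\|,\|Y_2\|\le4n$ with probability at least $5/8$. Fix $Y_1,Y_2$ with both properties. We may also require each $MY_i$ to have full column rank somewhere, since this holds almost surely. Let $\mathcal K_i$ be the left kernel of $(sE-A)Y_i$.

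For every $s\in O$, comparison with a nearest net point gives an $i$ with $\sigma_{\min}(M(s)Y_i)\ge4n\eta$. For that $i$,

$$\operatorname{dist}(y,\mathcal K_i(s))\le\frac{|yM(s)Y_i|}{4n\eta}\le\frac{|yM(s)|}{\eta}.$$

Since $\Omega$ lies in the closure of $O$, (3) follows by continuity. ■

The second lemma shows that a real random matrix is well conditioned on a whole complex family. The resultant in its proof plays the role that the Chow form plays in [21].

**Lemma 5:** Let $\mathcal K$ be a family of rank $d\ge1$ and degree at most $n$ in $\mathbb C^q$, where $q\le n$. Let $G\in\mathbb R^{q\times(d+1)}$ have independent entries with densities at most one. With probability at least $1-1/(100n)$,

$$|uG|\ge n^{-C_2}|u|\quad\text{for all }u\in V(\mathcal K).$$

*Proof:* Let $e$ be the degree of $\mathcal K$. For a complex matrix $G=[g_1,\dots,g_{d+1}]$, pair the homogeneous Plücker vector with

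$$g_1\wedge\dots\wedge g_{d-1}\wedge g_d\quad\text{and}\quad g_1\wedge\dots\wedge g_{d-1}\wedge g_{d+1}.$$

This gives binary forms $\varphi_1,\varphi_2$ of degree $e$. Each vanishes at $s$ exactly when its $d$ columns annihilate a common nonzero vector of $\mathcal K(s)$. Let $f(G)$ be their resultant if $e\ge1$, and let $f(G)=\varphi_1$ if $e=0$. Then $f$ has degree at most $2n^2$ in at most $2n^2$ variables. It vanishes whenever $uG=0$ for some nonzero $u\in V(\mathcal K)$.

We check that $f$ is nonzero. For a family of rank at least two, the columns that annihilate an entire fiber form a set of complex dimension at most $(q-2)+1$. Hence some column annihilates no fiber. Repeating this choice gives $g_1,\dots,g_{d-1}$ whose common kernel meets every $\mathcal K(s)$ in a line. Choose $g_d$ not annihilating the line at $s=0$, so that $\varphi_1\ne0$. Choose $g_{d+1}$ annihilating none of the lines at the finitely many zeros of $\varphi_1$. Then $f(G)\ne0$.

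For the random matrix $G$ and any unit $u\in V(\mathcal K)$, the matrix $G-u^*uG$ is a zero of $f$. Its Frobenius distance from $G$ is $|uG|$. Lemma 3 with $\varepsilon=1/(100n)$ completes the proof. ■

*Proof of Theorem 3:* The Frobenius norm of $B$ is at most one. Apply Lemma 4 with $r=l$ and $a=\delta$. Apply Lemma 5 to both resulting families, with $G=nB$.

Suppose that $|y|=1$ and $|yM(s)|\le\delta n^{-C}$ for some $s\in\Omega$. Then $y$ is within $n^{C_1-C}$ of a vector in one of the two families. For large $C$,

$$|yG|\ge\tfrac12n^{-C_2}-n^{1+C_1-C}\ge\tfrac14n^{-C_2}.$$

Thus every unit $y$ has $|yM(s)|>\delta n^{-C}$ or $|yB|\ge n^{-C_2-1}/4$, which proves the bound on $\rho(B)$. The statements about $l^*$ follow together with Lemma 1. In the remaining cases $l_\delta=0$ and $l_\delta=n$, take $B=0$ and $B=I$, respectively. ■

## VI. TWO-STEP ALGORITHM FOR PROBLEM 2

### A. THE ALGORITHM AND ITS GUARANTEE

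The first step selects actuated states in stages, each of which reduces the number of small singular values. It uses the reweighting method of Clarkson [22] and Brönnimann and Goodrich [23]. The second step connects the selected states to $l+1$ inputs at random. Below, $C_0$ and $K$ are sufficiently large absolute integers.

**Algorithm 1** A Two-Step Algorithm for Problem 2

**Require:** $E,A,\delta$, an integer $l\ge l_\delta$, a stage bound $h$, and a guess $k$ for $k_\delta$.

**Ensure:** An input matrix with $l+1$ columns, or a report of failure.

**Step 1:** Set $S=\emptyset$, $r=l$, $a=\delta$ and $\lambda=\lceil l^{1/h}\rceil$. While $r\ge1$, perform the following stage.

1. Set $d=\lceil r/\lambda\rceil$ and $a'=a\delta/n^{C_0}$. Give every state weight one.
2. Draw $\lceil C_0\lambda k\log n\rceil$ states independently, in proportion to their weights. Let $T$ be the set drawn.
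3. If $\sigma_{n-d+1}([M(s),\delta I_{S\cup T}])\ge a'$ on $\Omega$, replace $(S,r,a)$ by $(S\cup T,d-1,a')$ and end the stage.
4. Otherwise find $s\in\Omega$ and a $d$-dimensional subspace $U$ such that
$$|yM(s)|^2+\delta^2|y_{S\cup T}|^2<(a')^2\quad\text{for all unit }y\in U.\tag{4}$$
5. Double the weights in $H=\{v:\max_{y\in U,\,|y|=1}|y_v|\ge\delta/(4n)\}$. If more than $3k\log n$ rounds of this stage have failed the test in line 3, report failure. Otherwise return to line 2.

**Step 2:**

6. If $|S|\le l+1$, return $I_S$ padded with zero columns.
7. Put $D=\lceil K\log n\rceil$. Set $m=l-2$ if $l-2\ge200D$, and $m=0$ otherwise.
8. Draw an $|S|\times(l+1)$ matrix $G$ with independent entries uniform on $[1,2]$. In its first $m$ columns, independently keep each entry with probability $D/m$ and set it to zero otherwise.
9. Return $B=I_SG/(2n)$.

If $l_\delta=0$, we return $B=0$. Otherwise we try $k=1,\dots,n$ and use the first successful run.

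**Theorem 4:** Let $E,A,\delta$ be rational, let $1\le l<n$ with $l\ge l_\delta$, and let $h$ be an integer with $1\le h\le1+\log_2l$. The algorithm runs in time polynomial in the binary input length. With probability at least $0.9$, it returns a real $B$ with $l+1$ columns and $\|B\|\le1$ such that

$$\|B\|_0\le C\,h\,l^{1/h}\min\{l,\log n\}\,k_\delta\log n,\qquad\rho(B)\ge\delta\,(\delta/n^C)^h.\tag{5}$$

By Lemma 1, a feasible instance of Problem 2 has $l\ge l_\delta$ and $k_\delta\le\operatorname{Opt}(l,\delta)$. The choice $h=1$ therefore gives distance $\delta^2/n^C$ and sparsity ratio $O(l\log^2n)$, or $O(\log n)$ for fixed $l$. The largest $h$ gives ratio $O(\log^3n)$ for every $l$, with distance $(\delta/n)^{O(\log2l)}$.

We analyze the two steps separately before proving the theorem.

### B. SELECTING THE ACTUATED STATES

**Lemma 6:** Step 1 runs in polynomial time. Whenever it succeeds,

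$$|S|\le Ch\,l^{1/h}k\log n,\qquad\rho(\delta I_S)\ge a\ge\delta(\delta/n^{C_0})^h.$$

For $k=k_\delta\ge1$, it succeeds with probability at least $0.99$.

*Proof:* The invariant is $\sigma_{n-r}([M(s),\delta I_S])\ge a$ on $\Omega$. It holds initially because $l\ge l_\delta$, and line 3 preserves it. Each stage replaces $r$ by an integer smaller than $r/\lambda$. Hence $r=0$ after at most $h$ stages, which gives both displayed bounds.

Now let $k=k_\delta$, and fix $S_*$ with $|S_*|=k$ and $\rho(I_{S_*})\ge\delta$. Consider a failed round in some stage. We first claim that

$$|H\cap S_*|\ge d.\tag{6}$$

Otherwise some unit $y\in U$ vanishes on $H\cap S_*$. Then $|y_{S_*}|\le\delta/4$ and $|yM(s)|<a'\le\delta/2$, contrary to the choice of $S_*$.

Next we show that $H$ has small weight. The normalized pencil $M'$ of the pair $([E,\delta I_S,0],[A,0,\delta I_S])$ satisfies $|yM'(s)|^2=|yM(s)|^2+\delta^2|y_S|^2$. Apply Lemma 4 to $M'$, and let $V$ be the union of the fibers of the two families. This set is fixed throughout the stage. Put

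$$\tau=\frac{\delta}{16n^2},\qquad R(u)=\{v:|u_v|\ge\tau\}\quad(u\in V).$$

There are at most $n^{Cr}$ distinct sets $R(u)$. Indeed, at finite $s$ we can write $u=cX(s)$ with $X$ a minimal polynomial basis. The $n$ expressions $|u_v|^2-\tau^2$ have degree at most $2n+2$ in $2r+2$ real variables, so Section III-C applies. The two fibers at infinity are counted in the same way.

A fixed set carrying a fraction at least $d/(4k)$ of the total weight is missed by $T$ with probability at most $n^{-C_0r/4}$, since $\lambda d\ge r$. For large $C_0$, except with probability $n^{-20}$, the sample $T$ meets every set $R(u)$ of this weight.

For a uniformly random unit $y\in U$ and $v\in H$, the probability that $|y_v|$ is below $1/(2n)$ times its largest possible value is at most $(d-1)/(4n^2)$. By a union bound, some unit $y\in U$ has $|y_v|\ge2\tau$ for all $v\in H$. By (4), it has $|y_v|\le a'/\delta\le\delta/n^{C_0}$ on $T$. By (3) and (4), it is within $\delta n^{C_1-C_0}$ of some $u\in V$.

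For large $C_0$, the last two bounds are below $\tau/2$. Then $R(u)$ contains $H$ and avoids $T$. Outside the exceptional event, $H$ therefore carries a fraction less than $d/(4k)$ of the weight.

After $t$ such rounds, the total weight is at most $ne^{td/(4k)}$. By (6), some state of $S_*$ has weight at least $2^{td/k}$. This forces $t\le3k\log n$. A union bound over all rounds and stages gives the success probability.

It remains to implement lines 3–5. The test fails exactly when, at some finite $s\in\Omega$, the Hermitian matrix

$$(sE-A)(sE-A)^*+(1+|s|^2)\big(\delta^2I_{S\cup T}I_{S\cup T}^{\mathsf T}-(a')^2I\big)$$

has at least $d$ negative eigenvalues. By Descartes' rule, this number is determined by the signs of the coefficients of the characteristic polynomial. These coefficients are polynomials of degree at most $2n$ in $\operatorname{Re}s$ and $\operatorname{Im}s$. Section III-C decides the test and supplies an algebraic witness $s$. Hermitian Gaussian elimination over the resulting number field gives $U$, and the diagonal of its orthogonal projector gives $H$. All these operations take polynomial time. ■

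### C. CONNECTING THE STATES TO THE INPUTS

**Lemma 7:** Let $l+2\le q\le n$, and let $G\in\mathbb R^{q\times(l+1)}$ be drawn as in lines 7–8. For any fixed family $\mathcal K$ in $\mathbb C^q$ of rank at most $l$ and degree at most $n$, with probability at least $0.98$,

$$|uG|\ge n^{-C_3}|u|\quad\text{for all }u\in V(\mathcal K).$$

*Proof:* See the appendix. ■

*Proof of Theorem 4:* By Lemma 6, with probability at least $0.99$ the first successful guess is at most $k_\delta$. Condition on the resulting $S$ and $a$. If line 6 applies, then $\rho(B)\ge\rho(\delta I_S)\ge a$, and we are done.

Otherwise $\|G\|\le2n$, so $\|B\|\le1$. The expected number of nonzero entries of $G$ is at most $C|S|\min\{l,\log n\}$. Markov's inequality gives the sparsity bound in (5) with probability at least $0.99$.

Apply Lemma 4 to $M$ with rank $l$ and lower bound $\delta$, and project both families onto $S$. With probability at least $0.96$, the conclusion of Lemma 7 holds for both projections.

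Suppose $|y|=1$ and $|yM(s)|\le an^{-C}$ for some $s\in\Omega$. Since $\rho(\delta I_S)\ge a$, we have $|y_S|\ge a/(2\delta)$. By (3), $y$ is within $(a/\delta)n^{C_1-C}$ of a vector in one of the families. For large $C$,

$$|y_SG|\ge\frac a\delta\Big(\frac14n^{-C_3}-2n^{1+C_1-C}\Big)\ge\frac{a}{8\delta}\,n^{-C_3}.$$

Hence $\rho(B)\ge a/n^C$, which gives (5). Finally, the inequality of Lemma 7 survives rounding the nonzero entries of $G$ to $O(\log n)$ bits, after increasing $C_3$. So Step 2 also takes polynomial time. ■

## VII. AN EXAMPLE AND AN APPLICATION

### A. A CHAIN THAT NEEDS THE EXTRA INPUT

**Proposition 1:** Let $\Omega=\hat{\mathbb C}$. For all $l,m\ge1$, there is a system with $E=I$, $\|A\|\le1$ and $n=l(2m+1)$ such that:

- $l_\delta=l$ for $\delta=1/(6(2m+1))$;
- every $B$ with $l$ columns and $\|B\|\le1$ has $\rho(B)\le2^{1-m}$.

For fixed $l$, every design with $l$ inputs is thus exponentially close to uncontrollability, while $l+1$ random inputs reach distance $n^{-C}$ with high probability.

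*Proof:* Let $A$ be the direct sum of $l$ copies of a chain $A_0$ on the coordinates $0,\dots,2m$. Define $(yA_0)_j=w_{j+1}y_{j+1}$ for $j<2m$ and $(yA_0)_{2m}=0$, where $w_j=1/4$ for $j\le m$ and $w_j=1$ for $j>m$.

For one chain, put $z=y(sI-A_0)$, and recover $y$ from $z$ as follows.

- If $|s|\le1/4$, impose $y_0=0$ and substitute forward.
- If $1/4<|s|\le1$, impose $y_m=0$ and substitute in both directions from $m$.
- If $|s|>1$, substitute backward from the last coordinate.

In each case, the multipliers of the recursion have modulus at most one. Thus $\max_j|y_j|\le4\sum_j|z_j|/\max\{1,|s|\}$, and $|y|\le6(2m+1)|yM(s)|$ on a subspace of codimension at most one. Taking $l$ copies gives $l_\delta\le l$. Equality holds because $A$ has nullity $l$.

Now define $x_j(s)=s^j/(w_1\cdots w_j)$ and $X(s)=I_l\otimes x(s)$. The only nonzero entry of $x(s)(sI-A_0)$ is $s^{m+1}x_m(s)$. For $|s|\le1/2$, every unit $y$ in the row space of $X(s)$ therefore has $|yM(s)|\le2^{-m-1}$.

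Let $\varphi(s)=\det(X(s)B)$, so $|\varphi(0)|\le1$. If $\varphi$ has a zero in $|s|\le1/2$, one of these unit vectors has $yB=0$. Otherwise the minimum modulus principle gives a point with $|s|=1/2$ and $|\varphi(s)|\le1$. At that point $\sigma_l(X(s)B)\le1$, while the rows of $X(s)$ are orthogonal and have norm at least $2^m$. So one of the unit vectors has $|yB|\le2^{-m}$. In both cases, $\rho(B)\le2^{1-m}$. ■

### B. CLOSED-LOOP GAIN

Consider $Ex_{t+1}=Ax_t+Bu_t+w_t$ with $\|E\|,\|A\|\le1$, and take $\Omega=\{|s|\ge1\}\cup\{\infty\}$. Put $Q(\zeta)=E-\zeta A$. Let $\gamma(B)$ be the infimum of $\|\operatorname{col}\{X,U\}\|_\infty$ over the bounded analytic solutions of

$$QX-BU=I$$

on the unit disc. This is the best $\ell^2$ gain from the disturbance to the state and input among causal linear time-invariant responses.

**Corollary 1:** Suppose that $B_*\in\mathbb R^{n\times l}$, where $1\le l<n$, has $\|B_*\|\le1$ and $\gamma(B_*)<\gamma$ for some $\gamma\ge1$. With probability at least $0.9$, the random matrix of Theorem 3 satisfies

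$$\gamma(B)\le(n\gamma)^{Cl}.$$

For rational data, Algorithm 1 with $h=1$ and $\delta=1/(2\gamma)$ attains the same bound, with probability at least $0.9$, using $l+1$ inputs and $O(l\log^2n)\|B_*\|_0$ nonzero entries.

*Proof:* Take $QX-B_*U=I$ with $\|\operatorname{col}\{X,U\}\|_\infty\le\gamma$. Since $|yQ(\zeta)|=\sqrt{1+|\zeta|^2}\,|yM(1/\zeta)|$, this identity gives $\rho(B_*)\ge\delta=1/(2\gamma)$. By Lemma 1 and Theorems 3 and 4, either design has $\rho(B)\ge\rho_0=\delta^2/n^C$.

Consider the analytic matrix $F=[UQ,\ UB,\ I+UB_*]$. It has $l$ rows and norm at most $5\gamma$. For a unit row $c$, either $|cU|\ge1/2$, which gives $|cU[Q,B]|\ge\rho_0/2$, or $|c(I+UB_*)|\ge1/2$. Thus $\sigma_l(F)\ge\rho_0/2$ on the disc.

The matrix corona theorem [24], [25] states that an analytic matrix on the disc with $l$ rows, norm at most one and $\sigma_l\ge\theta$, where $0<\theta\le1/2$, has an analytic right inverse of norm at most $Cl\,\theta^{-l-1}\log(1/\theta)$. Hence $FZ=I$ for some $Z$ with $\|Z\|_\infty\le(n\gamma)^{Cl}$. Put

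$$X'=[XQ-I,\ XB,\ XB_*]Z,\qquad U'=[0,I,0]Z.$$

Substituting $B_*U=QX-I$ into $B_*=B_*FZ$ gives $B_*=QX'-BU'$. Therefore

$$Q(X-X'U)-B(-U'U)=I,$$

and this solution has the required norm. ■

## VIII. CONCLUSION

The number of inputs needed for a prescribed distance to uncontrollability is given by the approximate multiplicity $l_\delta$, up to one input and a polynomial factor in the distance. With that extra input, sparse designs can be approximated in polynomial time, and under the stated complexity assumption the exponent in the resulting bound $\delta^2/n^{O(1)}$ is optimal for polylogarithmic sparsity ratios.

The powers of $n$ in our proofs are large and have not been optimized, and no claim is made about numerical performance. It remains open to characterize the systems that need the extra input, and to find the best dependence on $l$ in (5).

## APPENDIX: SOME TECHNICAL PROOFS

*Proof of Lemma 2:* A constant family is trivial. Otherwise its Plücker image is a complex curve of area at most $\pi n$ in the Fubini–Study metric $\arccos|\langle p,p'\rangle|$.

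Lelong's inequality states that an analytic curve through the center of a Euclidean ball of radius $t$ has area at least $\pi t^2$ in that ball [26]. Apply it in an affine chart centered at a point of our curve. On the unit ball of the chart, the two metrics are comparable with absolute constants. So the Fubini–Study ball of radius $\eta/2$ about that point contains curve area at least $\eta^2/C$.

The cosine of the distance between two Plücker points is the product of the cosines of the principal angles between the subspaces. This distance is therefore at least the largest principal angle, and hence at least $\|P-P'\|$. An $\eta$-separated set of projectors thus gives disjoint balls of radius $\eta/2$, and has at most $Cn/\eta^2$ elements. A maximal separated subset is the required net. ■

*Proof of Lemma 3:* Let $\varphi$ be a scalar polynomial of degree at most $D$, and fix all coordinates except $x_i$. If $|\partial_i\varphi|>\Lambda|\varphi|$, the resulting univariate polynomial is nonzero. Its logarithmic derivative shows that $x_i$ is within $D/\Lambda$ of a root. This has probability at most $2D^2/\Lambda$.

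For a vector $\Phi$ of such polynomials, take $\varphi=\sum_jg_j\Phi_j$ with independent standard complex Gaussian $g_j$. The moduli of the pairings of $g$ with two unit vectors are exchangeable. So at any point where $|\partial_i\Phi|>\Lambda|\Phi|$, we have $|\partial_i\varphi|>\Lambda|\varphi|$ with probability at least $1/2$ over $g$. Hence

$$\Pr\big[|\partial_i\Phi(x)|>\Lambda|\Phi(x)|\big]\le4D^2/\Lambda.$$

Apply this to the derivative tensors $\Phi=\nabla^jf$, for $0\le j<D$ and all $i$, with $\Lambda=4ND^3/\varepsilon$. With probability at least $1-\varepsilon$, we obtain $|\nabla^jf(x)|\le(\sqrt N\Lambda)^j|f(x)|$ for every $j$. In particular, $f(x)\ne0$. For complex $z$ with $|z|\le1/(2\sqrt N\Lambda)$, Taylor's formula gives

$$|f(x+z)-f(x)|\le(e^{1/2}-1)|f(x)|<|f(x)|.\qquad■$$

*Proof of Lemma 7:* Adjoin constant vectors so that $\mathcal K$ has rank $l$. If $m=0$, Lemma 5 applies. Otherwise write $G=[G_0,G_1]$, where $G_0$ has $m=l-2\ge200D$ sparse columns and $G_1$ has three dense columns. We combine the expander estimate of Berinde et al. [27] with the method of spread vectors and column distances from [28], [29].

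*Part 1: null vectors are spread.* Let $G'$ be $G_0$ with one fixed column removed, and put $\theta=n^{-21}$. We claim that for large $K$, with probability at least $1-n^{-K/20}$,

$$\big|\{v:|u_v|\ge\theta\}\big|>m/6000\quad\text{for every unit }u\in\mathbb C^q\text{ with }uG'=0.\tag{7}$$

Put $k_0=\lfloor m/(100D)\rfloor\ge m/(200D)$. The *excess* of a set of rows is its number of nonzero entries minus the number of columns these entries occupy. Call the pattern of $G'$ *good* if every row has at least $D/2$ nonzero entries and every set of $j\le k_0$ rows has excess at most $Dj/12$.

By Chernoff's inequality, a row violates the first condition with probability at most $e^{-D/9}$. For $j$ fixed rows, the number $Z$ of nonzero entries in a column is binomial with mean $\mu=jD/m\le1/100$. Thus

$$\mathbb E\,e^{\max\{Z-1,0\}}\le1+\sum_{i\ge2}e^{i-1}\mu^i/i!\le1+2\mu^2.$$

Their excess exceeds $Dj/12$ with probability at most $e^{Dj/50-Dj/12}\le e^{-Dj/16}$. By a union bound, the pattern is good except with probability $n^{-K/20}/2$.

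Fix a good pattern. Let $x$ have at most $k_0$ nonzero coordinates, and order the corresponding rows by decreasing $|x_i|$. Let $a_i$ count the nonzero entries of row $i$ in columns already occupied by earlier rows. The sum of the first $j$ values $a_i$ is at most $Dj/12$. Summation by parts gives $\sum_ia_i|x_i|\le D\|x\|_1/12$. Since the nonzero entries lie in $[1,2]$,

$$\|xG'\|_1\ge\sum_i(D/2-3a_i)|x_i|\ge D\|x\|_1/4.$$

In particular, $|xG'|\ge|x|/\sqrt n$.

Now let $u$ be a unit null vector, and let $x$ keep its $k_0$ largest coordinates. Since $\|G'\|\le2n$, we get $|x|\le2n^{3/2}|u-x|$. Therefore $|u-x|\ge1/(3n^{3/2})$, and the $k_0$ largest coordinates of $u$ each have modulus at least $1/(3n^2)$.

Put $\eta=n^{-20}$. The vectors of the complex unit ball with at most $m/6000$ nonzero coordinates have an $\eta$-net of size at most

$$\big(n(3/\eta)^2\big)^{m/6000}\le\eta^{-m/2000}.$$

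If $u$ violates (7), it is within $2\eta$ of a net point $x$. This point has $k_0$ coordinates of modulus at least $1/(4n^2)$, and $|xG'|\le4n\eta$.

Fix a net point with $k_0$ such coordinates. The corresponding rows occupy at least $5Dk_0/12\ge m/500$ columns. For each of these columns $g$, independently, the event $|xg|\le4n\eta$ has probability at most $32n^3\eta\le\eta^{1/2}$. The union bound over the net is at most

$$\eta^{m/1000-m/2000}=n^{-m/100}\le n^{-K}.$$

This proves the claim.

*Part 2: one fiber.* Let $P$ be the orthogonal projector onto a fixed $l$-dimensional subspace $U$. We claim that for all $t>0$,

$$\Pr[\sigma_m(PG_0)\le t]\le n^{70}t^3+n^{3-K/18000}.\tag{8}$$

If $\sigma_m(PG_0)\le t$, a corresponding unit right singular vector has a coordinate $j$ of modulus at least $1/\sqrt n$. Let $g$ be column $j$ of $G_0$, and let $G'$ consist of the others. Then $|ug|\le\sqrt n\,t$ for every unit $u$ in $U_0=\{u\in U:uG'=0\}$. This space has dimension at least three.

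Fix $j$, and condition on a matrix $G'$ satisfying (7). Generate the support of $g$ as the union of three independent samples, each containing every coordinate independently with probability at least $D/(3m)$.

For $i=1,2,3$ in turn, choose a unit $u_i\in U_0$ that vanishes at the previously chosen coordinates $v_1,\dots,v_{i-1}$. By (7), sample $i$ contains a coordinate $v_i$ with $|(u_i)_{v_i}|\ge\theta$, except with probability $e^{-D/18000}$.

Condition also on the samples and on the values of $g$ outside $v_1,v_2,v_3$. The three numbers $u_ig$ depend triangularly on the remaining values. Exposing these in the order $v_3,v_2,v_1$ shows that all three numbers have modulus at most $\sqrt n\,t$ with probability at most $(2\sqrt n\,t/\theta)^3$. Adding the exceptional probabilities and summing over $j$ gives (8).

*Part 3: all fibers.* By Lemma 2, the projectors onto the fibers of $\mathcal K$ have a $t/(4n)$-net of size at most $Cn^3/t^2$. By (8), the probability that some net point has $\sigma_m(PG_0)\le t$ is at most

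$$Cn^3\big(n^{70}t+n^{3-K/18000}t^{-2}\big).$$

Choose first $t=n^{-C}$ and then $K$ so that this is below $0.01$. Outside this event, $\sigma_m(P(s)G_0)\ge t/2$ for every $s$, since $\|G_0\|\le2n$.

Condition on such a $G_0$. The spaces $\mathcal K'(s)=\{u\in\mathcal K(s):uG_0=0\}$ are the fibers of a family of rank two and degree at most $n$. With probability at least $0.99$, the conclusion of Lemma 5 holds for this family and $G_1$.

Decompose $u\in\mathcal K(s)$ as $u'+u''$, with $u'\in\mathcal K'(s)$ and $u''$ orthogonal to $\mathcal K'(s)$. Then

$$|uG_0|\ge\tfrac t2|u''|,\qquad|uG_1|\ge n^{-C_2}|u'|-2n|u''|.$$

The first inequality bounds $|u''|$ by $n^C|uG|$, and the second then bounds $|u'|$ in the same way. ■
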